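# Closed-Loop Identification of ARMAX Systems with a Finite Total Output Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plant that is identified in closed loop usually has to be probed, and probing perturbs the regulated output. We ask how accurately the plant can be identified when the expected energy of this perturbation, summed over the whole experiment, may not exceed a budget $\eta$. We consider a known compact convex set of Gaussian ARMAX plants that unprobed data do not identify, a known stabilizing controller with a scalar denominator, and bounded probing. Under two regularity conditions, an algebraic index $\kappa$ decides the answer. If $\kappa=\infty$, the worst-case error stays bounded away from zero however long the experiment is. If $\kappa<\infty$, the minimax mean squared error after $N$ samples has exact order $1/(N\eta^\kappa)$, for $\eta\le1$ and $N\eta^{\kappa+1}$ large. An arbitrarily small total perturbation then suffices for the parametric rate, and a recursive design attains it. The index is finite near generic plants with more inputs than outputs under integral control. For an experiment that never ends, with $0<\kappa<\infty$, finite total energy is compatible with an error of order $(\log N)^\beta/N$ if and only if $\beta>\kappa$.

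## 1 Introduction

Many plants can be identified only while a feedback controller keeps them in operation. Unless the controller order or the delay is large relative to the plant order, routine data do not determine the model [4, 5]. A probing signal must then be added, and its price is a perturbation of the regulated output.

Least costly experiment design minimizes this price under an accuracy requirement [2, 3]. For the stationary experiments used there, cost and information are both proportional to the duration. Adaptive designs remove the need to know the plant in advance [6, 7], and safe online designs enforce output constraints with high probability [8]. Hu, Zachariah, Wigren and Stoica [1] isolate the part $\delta_t$ of the output that is caused by probing, and give a recursive rule that steers it into prescribed limits for single-input ARMAX plants. In their simulations, tighter limits give slower convergence. This raises the question of when such a trade-off is unavoidable.

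With redundant actuators, one can excite input directions that are predicted to have no effect on the output [9, 10]. A related cancellation is used in networks [11]. However, these directions depend on the unknown plant, and learning them perturbs the output. In the static analogue, adaptive root finding, the accumulated cost grows like $\log N$ [12]. Successive cancellation is also the principle of the Schalkwijk–Kailath code [13], and identification is treated as feedback coding in [14]. We know of no earlier result in which a loop that requires probing is identified at the parametric rate with bounded total output perturbation.

In this paper we show that this is possible, and determine when and how fast. A controller pole on the unit circle, such as an integrator, removes from the output whatever an imperfect cancellation leaves at nearby frequencies, while the controller state records it. The cancellation can therefore be learned very close to the pole at almost no cost. It can then be carried step by step to frequencies that are more informative. Under Assumptions 1–4 below, and for loops that require probing, our contributions are:

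- **An exact condition.** The worst-case error can tend to zero on a bounded perturbation budget if and only if an index $\kappa$ is finite. This requires a controller pole on the unit circle and more inputs than outputs. Near a generic plant, these two requirements suffice.
- **The optimal trade-off.** For $\kappa<\infty$, $\eta\le 1$ and $N\eta^{\kappa+1}$ large, the minimax mean squared error has order $1/(N\eta^\kappa)$. The lower bound covers all adaptive, randomized and noise-dependent designs.
- **A recursive design** that attains this order with $\mathbb E\sup_t|\delta_t|^2=O(1/N)$. It respects any fixed perturbation limit at all times with probability tending to one.
- **A series test** for the rates that an unending experiment of finite total energy can attain when $0<\kappa<\infty$.

Section 2 formulates the problem. Section 3 defines the index and proves the lower bounds. Section 4 gives the design and its analysis, and Section 5 computes the index for a PI loop.

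*Notation:* $x=q^{-1}$ is the backward shift, which we also treat as a complex variable. $|\cdot|$ is the Euclidean norm of a vector, a matrix or the coefficients of a polynomial. $\|\cdot\|$ is the $\ell_2$ norm of a sequence. The positive constants $c$ and $K$ may change from line to line. They depend only on the model structure, the controller and the quantities $\Theta,\Lambda,d_{\max}$ below.

## 2 Problem formulation

The plant has $p$ outputs and $m$ inputs:
$$
A_\theta\,\tilde y_t=B_\theta\,(u_t+d_t)+C_\theta\,e_t .
$$
Here $A_\theta$ and $C_\theta$ are $p\times p$ polynomial matrices in $x$ with $A_\theta(0)=C_\theta(0)=I$, and $B_\theta=x^{n_d}\sum_{l=1}^{n_b}b_lx^l$ with $n_d\ge0$. The vector $\theta\in\mathbb R^n$ lists the unknown coefficients, and any remaining coefficients are known. The probing signal is $d_t$. All signals are deviations from the operating point and vanish for $t\le0$.

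**Assumption 1 (Innovations).** The $e_t$ are independent $\mathcal N(0,\Lambda)$ vectors with a known $\Lambda\succ0$.

The known controller is $u_t=-(L/M)\tilde y_t$, where $L$ is an $m\times p$ polynomial matrix and $M$ is a scalar polynomial with $M(0)=1$. The controller's internal signal $z_t=\tilde y_t/M$ can be computed from the data. With
$$
F_\theta=MA_\theta+B_\theta L,\qquad H_\theta=F_\theta^{-1}B_\theta,\qquad W_\theta=F_\theta^{-1}C_\theta ,
$$
the closed loop is $z=H_\theta d+W_\theta e$. The output is the sum of the nominal output $MW_\theta e$ and the *perturbation*
$$
\delta=MH_\theta\, d ,
$$
which is the quantity limited in [1].

**Assumption 2 (Stability).** $\theta$ lies in a known compact convex set $\Theta$ with nonempty interior. For every $\theta\in\Theta$, neither $\det F_\theta$ nor $\det C_\theta$ vanishes in $|x|\le1$.

By compactness, the impulse responses of $F_\theta^{-1}$ and $C_\theta^{-1}$ decay exponentially, uniformly on $\Theta$. At a zero of $M$ on the unit circle, the assumption forces $L$ to have rank $p$. Thus any integral or resonant action is present in every output channel, as in the internal model principle [15].

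For $v\in\mathbb R^n$ write $\Delta_vF=F_{\theta+v}-F_\theta$, and similarly for $A,B,C$. These increments are linear in $v$ and do not depend on $\theta$.

**Assumption 3 (No cancellation).** For $\theta\in\Theta$ and $v\in\mathbb R^n$, the identity $(\Delta_vF)W_\theta=\Delta_vC$ implies $\Delta_vF=0$ and $\Delta_vC=0$.

This always holds for ARX models. For $p=1$ it holds when $F_\theta$ and $C_\theta$ are coprime and $C_\theta$ has full degree.

Unprobed data carry no information along the subspace
$$
\mathcal S=\{v:\ \Delta_vF=0,\ \Delta_vC=0\}.
$$
For $m=p=1$, the order conditions in [1, 4, 5] ensure that $\mathcal S=\{0\}$. In that case Lemma 3 below gives an error of order $1/N$ without probing. **We assume throughout that $\mathcal S\ne\{0\}$.**

An *experiment of length $N$* chooses each $d_t$ as a function of $\tilde y_1,\dots,\tilde y_t$ and an independent random seed. It satisfies $|d_t|\le d_{\max}$, has $d_t=0$ for $t>N$, and returns an estimate $\hat\theta$ at time $N$. It has *budget* $\eta$ if
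$$
\sup_{\theta\in\Theta}\ \mathbb E_\theta\sum_{t=1}^\infty|\delta_t|^2\le\eta . \tag{1}
$$
The sum is not divided by $N$. Our aim is to determine
$$
\mathrm{MSE}^*(N,\eta)=\inf\ \sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta-\theta|^2 ,
$$
where the infimum is over all experiments of length $N$ and budget $\eta$.

## 3 Analysis

We first measure how much is revealed by inputs that do not reach the output. We then bound the accuracy of every experiment in terms of this measure.

### 3.1 Informativeness of output-nulling inputs

Let $x_1,\dots,x_r$ be the distinct zeros of $M$ on the unit circle, with multiplicities $\mu_1,\dots,\mu_r$. A PI controller has $r=1$, $x_1=1$ and $\mu_1=1$. Put
$$
\Gamma=\{x:\ |x|=1,\ |M(x)|\le s_0\}.
$$
Choose $s_0\in(0,1)$ so small that $|MF_\theta^{-1}A_\theta|\le1/2$ on $\Gamma$ for all $\theta\in\Theta$, and that $\Gamma$ is empty if $r=0$. Since
$$
H_\theta L=F_\theta^{-1}B_\theta L=I-MF_\theta^{-1}A_\theta , \tag{2}
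$$
the matrix $B_\theta L$ and its inverse are uniformly bounded on $\Gamma$. For $r\ge1$ define the rational matrices
$$
Q_\theta=(B_\theta L)^{-1}B_\theta,\qquad \Pi_\theta=I-LQ_\theta .
$$
Then $\Pi_\theta$ is a projection onto the kernel of $B_\theta$. For any $p\times m$ matrix $X$,
$$
B_\theta(I-LX)=B_\theta L\,(Q_\theta-X). \tag{3}
$$

**Definition 1 (Nulling index).** Let $\operatorname{ord}_{x_i}$ denote the order of vanishing of a matrix function at $x_i$, taken to be $\infty$ for the zero function. Set
$$
\kappa(\theta)=\max_{0\ne v\in\mathcal S}\ \min_{1\le i\le r}\ \frac{\operatorname{ord}_{x_i}\big(\Delta_vB\;\Pi_\theta\big)}{\mu_i},
\qquad \kappa=\max_{\theta\in\Theta}\kappa(\theta),
$$
with $\kappa(\theta)=\infty$ if $r=0$.

The numerator describes how quickly output-nulling inputs lose information about the direction $v$ as their frequency approaches a controller pole. The denominator describes how quickly the controller's attenuation improves.

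Fix an integer $n_0$ that exceeds the degrees of the polynomial matrices
$$
P_{\theta,v}=\det(B_\theta L)\,\Delta_vB\,\Pi_\theta
\quad\text{and}\quad
\det(B_\theta L)\det(B_{\theta'}L)\,(Q_\theta-Q_{\theta'}) \tag{4}
$$
for all $\theta,\theta',v$. The matrix $P_{\theta,v}$ is linear in $v$, is continuous in $\theta$, and has the same order at $x_i$ as $\Delta_vB\,\Pi_\theta$. Hence $\kappa(\theta)$ takes finitely many values, and the sets $\{\theta:\kappa(\theta)\ge a\}$ are closed. The next assumption, which is used only for lower bounds, therefore holds whenever $\Theta$ is a sufficiently small ball around a given plant.

**Assumption 4 (Interior worst case).** $\kappa(\theta_0)=\kappa$ for some interior point $\theta_0$ of $\Theta$.

**Proposition 1.**

(a) $\kappa(\theta)<\infty$ if and only if $r\ge1$ and no nonzero $v\in\mathcal S$ satisfies $\Delta_vB=TB_\theta$ with a rational matrix $T$.

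(b) If $m\le p$, then $\kappa(\theta)=\infty$.

(c) Suppose that $r\ge1$, that $b_{n_b}$ has rank $p$, and that $x^{-n_d-1}B_\theta(x)$ has rank $p$ for every $x\in\mathbb C$. Then $\kappa(\theta)<\infty$.

*Proof.* A rational matrix has infinite order at a point only if it is zero. If $\Delta_vB\,\Pi_\theta=0$, then $\Delta_vB=TB_\theta$ with $T=\Delta_vB\,L(B_\theta L)^{-1}$. The converse follows from $B_\theta\Pi_\theta=0$. This proves (a).

If $r\ge1$, then $B_\theta L$ is invertible, so $m\ge p$. If also $m=p$, then $\Pi_\theta=0$. This proves (b).

For (c), let $\Delta_vB=TB_\theta$ with $v\in\mathcal S$. The matrix $x^{-n_d-1}B_\theta$ has a polynomial right inverse, so $T$ is a polynomial. Since $b_{n_b}$ has full row rank, comparing degrees shows that $T$ is constant. Evaluating $\Delta_vF=0$ at $x_1$ gives $TF_\theta(x_1)=0$, so $T=0$. Thus $\Delta_vB=0$, then $\Delta_vA=0$, and $v=0$. ∎

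**Remark 1.** For $m>p$ the rank conditions in (c) hold for generic $b_1,\dots,b_{n_b}$, because rank-deficient $p\times m$ matrices have codimension at least two. That such a matrix is determined by its kernel up to a constant factor is the minimal basis property [16], which also underlies blind channel identification [17]. Here the controller pole fixes the remaining factor.

### 3.2 Limits on accuracy

**Theorem 1.** Under Assumptions 1–4, the following hold for all $N$.

(a) If $\kappa<\infty$ and $0<\eta\le1$, then $\mathrm{MSE}^*(N,\eta)\ge c/(N\eta^\kappa+\eta^{-1})$.

(b) If $\kappa=\infty$, then $\mathrm{MSE}^*(N,\eta)\ge c\,e^{-K\eta}$.

(c) If $m=p$, and $\det B_\theta$ has no zero on the unit circle for some interior $\theta$, then $\mathrm{MSE}^*(N,\eta)\ge c/(1+\eta)$.

(d) Suppose that $\kappa\ge1$ and that all entries of some $b_l$ are unknown. Then every experiment of budget $\eta$ whose probing signal does not depend on the data has worst-case mean squared error at least $c/(1+\eta)$.

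We prepare the proof with two lemmas, which also apply to experiments of infinite length. Take $\theta_0$ from Assumption 4 and a unit vector $v\in\mathcal S$ that attains $\kappa(\theta_0)$. Write $\Delta=\Delta_v$. Choose $h>0$ such that $\theta_0\pm hv\in\Theta$, and let
$$
\theta=\theta_0+\xi v,
$$
where $\xi$ is random with density $\nu(\xi)\propto(h^2-\xi^2)^2$ on $(-h,h)$. Expectations in this subsection include $\xi$. Since $v\in\mathcal S$, the matrices $F=F_\theta$ and $C=C_\theta$ do not depend on $\xi$. Define
$$
g=\Lambda^{-1/2}C^{-1}\Delta B\,d,\qquad f=MF^{-1}\Delta B\,d,
$$
$$
V_t=\sum_{\tau\le t}|g_\tau|^2,\qquad U_t=\sum_{\tau\le t}|f_\tau|^2 .
$$
Thus $V_t$ is the information collected about $\xi$, and $f_t$ is the sensitivity of $\delta_t$ to $\xi$.

Let $\mathcal F_t$ be generated by the seed and $\tilde y_1,\dots,\tilde y_t$. The function $\psi=-(\log\nu)''$ is positive and integrable with respect to $\nu$. So $\psi_t=\mathbb E[\psi(\xi)\mid\mathcal F_t]$ is a positive martingale, and $\psi^*=\sup_t\psi_t$ satisfies $\mathbb P(\psi^*>a)\le K/a$.

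The first lemma is a conditional form of the van Trees inequality [18]. Bounding a control cost by a posterior variance in this way follows [19].

**Lemma 1.** Every $\mathcal F_t$-measurable estimate satisfies
$$
\mathbb E|\hat\theta-\theta|^2\ge\mathbb E\,\frac1{V_t+\psi_t}. \tag{5}
$$
If the experiment has budget $\eta$, then
$$
D=\sum_{t\ge1}\Big(|\delta_t|^2+\frac{|f_t|^2}{V_{t-1}+\psi^*}\Big)\quad\text{satisfies}\quad \mathbb ED\le2\eta . \tag{6}
$$

*Proof.* The observable residual $\hat e=\Lambda^{-1/2}C^{-1}(Fz-B_{\theta_0}d)$ equals $\xi g+\Lambda^{-1/2}e$. Because $\Delta B(0)=0$, the vector $g_t$ is $\mathcal F_{t-1}$-measurable. The posterior density of $\xi$ is therefore
$$
\nu_t(\xi)\propto\nu(\xi)\exp\Big(\xi\sum_{\tau\le t}g_\tau^\top\hat e_\tau-\tfrac12\xi^2V_t\Big).
$$
Both $\nu_t$ and $\nu_t'$ vanish at $\pm h$. With $\bar\xi$ the posterior mean, integration by parts gives
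$$
\int(\xi-\bar\xi)\,\nu_t'=-1,\qquad \int\frac{(\nu_t')^2}{\nu_t}=-\int\nu_t\,(\log\nu_t)''=V_t+\psi_t .
$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}(\xi\mid\mathcal F_t)\ge1/(V_t+\psi_t)$. This gives (5).

Next, $\delta_t=(MH_{\theta_0}d)_t+\xi f_t$, where the first term and $f_t$ are $\mathcal F_{t-1}$-measurable. Hence $\mathbb E[|\delta_t|^2\mid\mathcal F_{t-1}]\ge|f_t|^2/(V_{t-1}+\psi_{t-1})$. Summing over $t$ gives (6). ∎

The second lemma holds on every sample path. It says that information is either collected near a controller pole, where it accumulates slowly, or collected elsewhere, where it makes the perturbation sensitive to $\xi$.

**Lemma 2.** There are $s_1\in(0,s_0]$ and $K_1$ such that, for all $t$ and all $0<s\le s_1$,
$$
V_t\le K_1\Big(\sum_{\tau\le t}|\delta_\tau|^2+s^{2\kappa}\,t+\frac{1+U_t}{s^2}\Big), \tag{7}
$$
where $s^\infty=0$.

*Proof.* We claim that for all $|x|=1$ and $w\in\mathbb C^m$,
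$$
|\Delta B\,w|\le K\big(|MH_\theta w|+s^\kappa|w|+s^{-1}|MF^{-1}\Delta B\,w|\big). \tag{8}
$$
Where $|M|\ge s$, the last term alone suffices. Where $|M|<s$, the point $x$ lies in $\Gamma$. From $\Delta F=0$ we have $\Delta B\,L=-M\Delta A$, so
$$
\Delta B=\Delta B\,\Pi_{\theta_0}-M\,\Delta A\,(B_{\theta_0}L)^{-1}B_{\theta_0}. \tag{9}
$$
By the choice of $v$, $|\Delta B\,\Pi_{\theta_0}|\le K|M|^\kappa$ on $\Gamma$. Substituting $B_{\theta_0}=FH_\theta-\xi\Delta B$ for the last factor of (9) gives
$$
|\Delta B\,w|\le Ks^\kappa|w|+K|MH_\theta w|+Ks|\Delta B\,w| .
$$
For small $s_1$ the last term can be absorbed on the left. This proves (8), and shows that its last term is not needed where $|M|<s$.

Now apply (8) to the Fourier transform of the truncated sequence $d_1,\dots,d_t,0,0,\dots$, and use Parseval's identity. This sequence has energy at most $d_{\max}^2t$. Its responses through $\Lambda^{-1/2}C^{-1}\Delta B$, $MH_\theta$ and $MF^{-1}\Delta B$ agree with $g$, $\delta$ and $f$ up to time $t$. After time $t$ they have energy at most $K$, because $d$ is bounded and the filters are exponentially stable. This gives (7). ∎

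*Proof of Theorem 1.* Let $\varepsilon^2$ be the worst-case mean squared error of an experiment of budget $\eta$, and put $\bar V=V_N+\psi^*$. By Lemma 1, Markov's inequality and the tail bound for $\psi^*$, each of the events
$$
D\le8\eta,\qquad \psi^*\le K,\qquad \bar V\ge1/(4\varepsilon^2)
$$
has probability at least $3/4$. For (a) and (b), fix a sample path on which all three occur. It suffices to bound $\bar V$ from above.

(a) The definition of $D$ gives $U_N\le8\eta\bar V$. Hence (7) yields
$$
\bar V\le K_2\big(s^{2\kappa}N+s^{-2}(1+\eta\bar V)\big)
$$
for a constant $K_2$. If $2K_2\eta\le s_1^2$, take $s^2=2K_2\eta$ to get $\bar V\le K(N\eta^\kappa+\eta^{-1})$. Otherwise $\eta\ge c$, and the same bound follows from $V_N\le KN$.

(b) With $s=s_1$, (7) gives $V_t+\psi^*\le K(1+\eta+U_t)$ for all $t$. Therefore
$$
8\eta\ge c\sum_{t\le N}\frac{U_t-U_{t-1}}{1+\eta+U_{t-1}}\ge c\log\frac{1+\eta+U_N}{1+\eta},
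$$
and $\bar V\le Ke^{K\eta}$ follows.

(c) By Proposition 1(b), any interior point can serve as $\theta_0$. Choose it and $h$ so that $B_\theta^{-1}$ is uniformly bounded on the unit circle. Then $|\Delta B\,w|\le K|MH_\theta w|$ where $|M|\ge s_1$. Where $|M|<s_1$, the same bound follows from the proof of (8), since $\kappa=\infty$. By Parseval's identity, $\mathbb EV_N\le K\eta$. Now apply Jensen's inequality to (5).

(d) The law of $d$ does not depend on the plant. Since $MB_{\theta'}=F_{\theta'}MH_{\theta'}$, the budget gives $\mathbb E\|MB_{\theta'}d\|^2\le K\eta$ for every $\theta'\in\Theta$. Comparing points of $\Theta$ that differ in a single entry of $b_l$ gives $\mathbb E\|Md\|^2\le K\eta$. Since $\kappa\ge1$, (9) shows that $|\Delta B|\le K|M|$ on $\Gamma$, and hence on the whole unit circle. Thus $\mathbb EV_N\le K\eta$, and we conclude as in (c). ∎

Part (c) applies to the single-input setting of [1] and confirms the trade-off observed there.

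## 4 Recursive Design Method

Assume now that $\kappa<\infty$. The first $\lfloor N/2\rfloor$ samples are left unprobed and are used to estimate $F_\theta$ and $C_\theta$. The remaining samples are used to learn the kernel of $B_\theta$ from sinusoidal bursts.

### 4.1 Routine data and probing bursts

**Lemma 3.** Suppose that $d_t=0$ on a fixed interval of $T$ samples, with any admissible probing before it. The data from this interval yield an estimate $\bar\theta\in\Theta$ such that, for all $\theta\in\Theta$,
$$
\mathbb E_\theta\big(|F_{\bar\theta}-F_\theta|^2+|C_{\bar\theta}-C_\theta|^2\big)\le K/T .
$$

The proof is in Appendix A.

For $T\ge2$, let $\varphi_t=2T^{-1/2}\sin(\pi t/T)$ for $0\le t\le T$, and $\varphi_t=0$ otherwise. Then $\|\varphi\|^2=2$. A *burst* of length $T$ at the point $x=e^{-\mathrm i\omega}$, with vector $w\in\mathbb C^m$ and starting time $t_0$, is
$$
d_{t_0+t}=\operatorname{Re}\big(w\,\varphi_t\,e^{\mathrm i\omega t}\big),\qquad 1\le t\le T .
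$$
Its *reading* is the vector $\sum_{t=1}^T\varphi_te^{-\mathrm i\omega t}z_{t_0+t}$.

**Lemma 4.** Let $G$ be $H_\theta$ or $MH_\theta$. The response of $G$ to a burst is the burst with vector $G(x)w$, called its *main part*, plus a remainder of $\ell_2$ norm at most $K|w|/T$. For $G=H_\theta$, the contribution of the main part to the reading differs from $H_\theta(x)w$ by at most $K|w|/(T|\sin\omega|)$.

*Proof.* Let $G_k$ be the impulse response of $G$. The remainder is the real part of
$$
\sum_kG_ke^{-\mathrm i\omega k}w\,(\varphi_{t-k}-\varphi_t)e^{\mathrm i\omega t}.
$$
We have $\|\varphi_{\cdot-k}-\varphi\|\le2\pi k/T$ and $\sum_kk|G_k|\le K$, which gives the first claim.

With $w'=H_\theta(x)w$, the main part contributes $w'+\tfrac12\overline{w'}\sum_t\varphi_t^2e^{-2\mathrm i\omega t}$ to the reading. The total variation of $\varphi^2$ is at most $8/T$. Summation by parts bounds the last sum by $4/(T|\sin\omega|)$. ∎

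The bursts are placed on the sets
$$
\Omega_i(\sigma)=\{x_ie^{-\mathrm il\sigma}:\ l=1,\dots,n_0\}.
$$

**Lemma 5.** There is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and every polynomial matrix $P=\sum_{k<n_0}P_k(x-x_i)^k$,
$$
c\max_k\sigma^k|P_k|\le\max_{x\in\Omega_i(\sigma)}|P(x)|\le K\max_k\sigma^k|P_k| .
$$

*Proof.* The values of $P$ are obtained from the matrices $\sigma^kP_k$ through the Vandermonde matrix of the nodes $(x-x_i)/\sigma$. As $\sigma\to0$, these nodes converge to the distinct numbers $-\mathrm ilx_i$. So the Vandermonde matrix and its inverse are bounded for small $\sigma$. ∎

### 4.2 The recursion

The design has one tuning parameter $s>0$. It performs one *sweep* for each zero $x_i$ in turn. The stages of a sweep are numbered backwards, $j=J,J-1,\dots,1$, with $J=\lceil\log_2N\rceil$. Stage $j$ uses
$$
a_j=c_0\,2^{-j}\sqrt N,\qquad T_j=\Big\lfloor\frac{N}{4rmn_0\,j^2}\Big\rfloor,\qquad \Omega_{ij}=\Omega_i\big((s/j^2)^{1/\mu_i}\big).
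$$
Thus the size of the bursts doubles at each stage, while their frequencies move slowly away from the controller pole.

The sweep starts from an arbitrary $\vartheta_J\in\Theta$. At stage $j$, for each $x\in\Omega_{ij}$, apply $m$ consecutive bursts of length $T_j$ whose vectors are the columns of $a_j\Pi_{\vartheta_j}(x)$. Collect their readings as the columns of a matrix $Y_{ij}(x)$, and update
$$
X_{ij}(x)=Q_{\vartheta_j}(x)+\frac{Y_{ij}(x)}{a_j}, \tag{10}
$$
$$
\vartheta_{j-1}\in\arg\min_{\theta'\in\Theta}\mathcal J_{ij}(\theta'),\qquad
\mathcal J_{ij}(\theta')=\sum_{x\in\Omega_{ij}}\big|B_{\theta'}(x)\big(I-L(x)X_{ij}(x)\big)\big|^2 . \tag{11}
$$
After all sweeps, the estimate $\hat\theta$ minimizes
$$
\mathcal J(\theta')=|F_{\theta'}-F_{\bar\theta}|^2+|C_{\theta'}-C_{\bar\theta}|^2+\sum_{i=1}^r\mathcal J_{i1}(\theta') \tag{12}
$$
over $\Theta$. Both (11) and (12) are linear least-squares problems on a convex set. Ties are broken measurably. Appendix B summarizes the procedure.

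### 4.3 Perturbation and accuracy

**Theorem 2.** Let Assumptions 1–3 hold and let $\kappa<\infty$. There are constants $c_0,s_2,N_0>0$ such that, for $N\ge N_0$ and $N^{-1/2}\le s\le s_2$, the design is an experiment of length $N$ and, for every $\theta\in\Theta$,
$$
\mathbb E_\theta\sum_{t=1}^\infty|\delta_t|^2\le Ks^2,\qquad
\mathbb E_\theta\sup_t|\delta_t|^2\le\frac KN,\qquad
\mathbb E_\theta|\hat\theta-\theta|^2\le\frac{K}{Ns^{2\kappa}} .
$$

*Proof.* **Admissibility.** For large $N_0$ we have $T_j\ge\max(2,cN/j^2)$ for all $j\le J$. The sweeps take $rmn_0\sum_jT_j<N/2$ samples. For small $s_2$, Lemma 5 applies to every $\Omega_{ij}$, and each point $x=e^{-\mathrm i\omega}\in\Omega_{ij}$ satisfies
$$
x\in\Gamma,\qquad |M(x)|\le Ks/j^2,\qquad|\sin\omega|\ge cs/j^2 . \tag{13}
$$
A burst vector at stage $j$ has norm at most $Ka_j$. So $|d_t|\le Kc_0\,j2^{-j}$ with $K$ independent of $c_0$, and we fix $c_0$ to make this at most $d_{\max}$.

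**Readings.** By Lemma 4, on every sample path the remainders of all bursts have total $\ell_2$ norm at most
$$
K\sum_j\frac{a_j}{T_j}\le\frac K{\sqrt N}\sum_jj^22^{-j}\le\frac K{\sqrt N}. \tag{14}
$$
Write $Y_{ij}(x)=a_jH_\theta(x)\Pi_{\vartheta_j}(x)+Z_{ij}(x)$. The error $Z_{ij}$ has three sources.

- The noise $W_\theta e$ contributes a term of mean square at most $K$, since the times and frequencies of the bursts are deterministic and $\|\varphi\|^2=2$.
- The remainders contribute at most $K$, by (14).
- The main part contributes an error of at most $Kj^42^{-j}/(s\sqrt N)\le K$, by Lemma 4 and (13).

Fix a sweep $i$ and let $\zeta_j=\max_{\Omega_{ij}}|Z_{ij}|$. We have shown that $\mathbb E\zeta_j^2\le K$.

**Contraction.** By (2) and (3),
$$
H_\theta\Pi_{\vartheta_j}=(I-MF_\theta^{-1}A_\theta)(Q_\theta-Q_{\vartheta_j}). \tag{15}
$$
Inserting this in (10) gives
$$
X_{ij}-Q_\theta=-MF_\theta^{-1}A_\theta\,(Q_\theta-Q_{\vartheta_j})+Z_{ij}/a_j .
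$$
Let $\rho_j=\max_{\Omega_{ij}}|Q_\theta-Q_{\vartheta_j}|$. Then (13) implies
$$
\max_{\Omega_{ij}}|X_{ij}-Q_\theta|\le Ks\rho_j+\zeta_j/a_j . \tag{16}
$$
By (3), the criterion $\mathcal J_{ij}(\theta')$ lies between two constant multiples of $\max_{\Omega_{ij}}|Q_{\theta'}-X_{ij}|^2$, uniformly in $\theta'\in\Theta$. Since $\mathcal J_{ij}(\vartheta_{j-1})\le\mathcal J_{ij}(\theta)$, we obtain
$$
\max_{\Omega_{ij}}|Q_\theta-Q_{\vartheta_{j-1}}|\le K(s\rho_j+\zeta_j/a_j).
$$

We now transfer this bound to the next frequency set. For $j\ge2$, the spacing of $\Omega_{i,j-1}$ is at most four times that of $\Omega_{ij}$. Apply Lemma 5 at both spacings to the second polynomial in (4), whose determinant factors are bounded above and below on $\Gamma$. This shows that the maximum over $\Omega_{i,j-1}$ is at most $K$ times the maximum over $\Omega_{ij}$. As $a_{j-1}=2a_j$,
$$
a_{j-1}\rho_{j-1}\le K_3\,(s\,a_j\rho_j+\zeta_j),
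$$
where $K_3$ does not depend on $s$, $j$ or $N$. Reduce $s_2$ so that $K_3s_2\le1/2$. Since $a_J\rho_J\le K$, Minkowski's inequality and induction give
$$
\mathbb E(a_j\rho_j)^2\le K\qquad\text{for all }j. \tag{17}
$$

**Perturbation.** During a burst of stage $j$, the main part of $\delta$ is a burst whose vector has norm at most $Ksj^{-2}a_j\rho_j$, by (13) and (15). By (17), its expected energy is at most $Ks^2j^{-4}$. Its expected squared peak is at most $Ks^2j^{-4}/T_j\le Ks^2/(Nj^2)$. Both bounds are summable in $j$, and the main parts have disjoint supports. Adding the remainders (14), and using $1/N\le s^2$, proves the first two claims.

**Accuracy.** Lemma 3, together with (16) and (17) at $j=1$, gives $\mathbb E\mathcal J(\theta)\le K/N$. Let $v=\hat\theta-\theta$. By (3),
$$
\Delta_vB\,\Pi_\theta=B_{\hat\theta}\Pi_\theta=B_{\hat\theta}L\,(Q_{\hat\theta}-Q_\theta).
$$
Since $\mathcal J(\hat\theta)\le\mathcal J(\theta)$, the triangle inequality gives
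$$
|\Delta_vF|+|\Delta_vC|+\max_i\max_{\Omega_{i1}}|P_{\theta,v}|\le K\mathcal J(\theta)^{1/2}.
$$
The spacing of $\Omega_{i1}$ is $s^{1/\mu_i}$. By Lemma 5, the Taylor coefficients of $P_{\theta,v}$ at $x_i$ of orders $k\le\kappa\mu_i$ are at most $Ks^{-\kappa}\mathcal J(\theta)^{1/2}$.

Consider the linear map that sends $v\in\mathbb R^n$ to $\Delta_vF$, $\Delta_vC$ and these Taylor coefficients for all $i$. A nonzero vector in its kernel would lie in $\mathcal S$ and have $\operatorname{ord}_{x_i}P_{\theta,v}>\kappa\mu_i$ for every $i$, contrary to Definition 1. So the map is injective. It depends continuously on $\theta$, and hence its smallest singular value is bounded below on $\Theta$. Thus $|v|\le Ks^{-\kappa}\mathcal J(\theta)^{1/2}$, which proves the last claim. ∎

Taking $s^2$ to be a small constant times $\eta$ and combining Theorems 1 and 2 gives the main result.

**Corollary 1.** Let Assumptions 1–4 hold, with $\mathcal S\ne\{0\}$. For any fixed $\eta>0$, $\mathrm{MSE}^*(N,\eta)\to0$ as $N\to\infty$ if and only if $\kappa<\infty$. In that case
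$$
\boxed{\ \frac{c}{N\eta^\kappa}\le\mathrm{MSE}^*(N,\eta)\le\frac{K}{N\eta^\kappa}\ }
$$
whenever $0<\eta\le1$ and $N\eta^{\kappa+1}\ge K$.

**Remark 2.** For a pointwise limit $\delta_{\max}$ as in [1], Theorem 2 gives
$$
\mathbb P_\theta\big(|\delta_t|>\delta_{\max}\text{ for some }t\big)\le K/(N\delta_{\max}^2).
$$
This includes the initial transient. Neither the design nor its accuracy depends on $\delta_{\max}$.

### 4.4 Experiments without a fixed end

An *unending experiment* may probe at all times and returns an estimate $\hat\theta_N$ at every time $N$. Its budget is again defined by (1). One budget must now serve all time scales, and the next theorem gives the exact price of this.

**Theorem 3.** Let Assumptions 1–4 hold with $0<\kappa<\infty$, let $\eta>0$, and let $R(N)\ge1$ be nondecreasing. There is an unending experiment of budget $\eta$ with
$$
\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta_N-\theta|^2=O\big(R(N)/N\big) \tag{18}
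$$
if and only if
$$
\sum_{k=1}^\infty R(2^k)^{-1/\kappa}<\infty . \tag{19}
$$
In particular, the rate $(\log N)^\beta/N$ is attainable if and only if $\beta>\kappa$.

*Proof.* **Sufficiency.** For each $k\ge k_0$, run the design of length $2^k$ on the interval $(2^k,2^{k+1}]$, with
$$
s^2=\max\{R(2^k)^{-1/\kappa},\,2^{-k}\}.
$$
By (19), this choice is allowed in Theorem 2 when $k_0$ is large. Earlier intervals add to $z$ a free response of $\ell_2$ norm at most $K$. Lemma 3 permits this, and it changes each $Z_{ij}$ by at most $K$. So the proof of Theorem 2 applies on each interval. The estimate from the last completed interval then satisfies (18).

All main parts of $\delta$ have disjoint supports. Their expected total energy is at most $K\sum_{k\ge k_0}\big(R(2^k)^{-1/\kappa}+2^{-k}\big)$. By (14), the remainders have total norm at most $K\sum_{k\ge k_0}2^{-k/2}$. The budget is therefore met for large $k_0$.

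**Necessity.** We use the prior and the notation of Section 3.2. We first show that, almost surely,
$$
\Sigma=\sum_k\Big(\frac{V_{2^k}+\psi^*}{2^k}\Big)^{1/\kappa}<\infty . \tag{20}
$$
Almost every path has $D<\infty$ and $\psi^*<\infty$. Fix such a path. If $V_t$ is bounded, (20) is clear. Otherwise, for $l\ge0$ let $\tau_l$ be the first time at which $V_t\ge2^l$, and put $\alpha_l=2^{-l}(1+U_{\tau_l})$. Since $t\le\tau_l$ is equivalent to $V_{t-1}<2^l$,
$$
\sum_l\alpha_l=2+\sum_t|f_t|^2\sum_{l:\,2^l>V_{t-1}}2^{-l}\le2+4\sum_t\frac{|f_t|^2}{1+V_{t-1}}<\infty .
$$
For large $l$ we may therefore use (7) with $t=\tau_l$ and $s^2=2K_1\alpha_l$. This gives
$$
2^l\le K_1D+K_1(2K_1\alpha_l)^\kappa\,\tau_l+2^{l-1},
$$
so $(2^l/\tau_l)^{1/\kappa}\le K\alpha_l$ for all large $l$.

If $\tau_l\le2^k<\tau_{l+1}$, then $V_{2^k}<2^{l+1}$. Summing a geometric series shows that these values of $k$ contribute at most $K(2^l/\tau_l)^{1/\kappa}$ to $\sum_k(V_{2^k}/2^k)^{1/\kappa}$. This sum is therefore finite, and (20) follows.

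Choose $\Sigma_0$ with $\mathbb P(\Sigma\le\Sigma_0)\ge1/2$. By (5), (18) and Markov's inequality, there is $c'>0$ such that, for each large $k$, the event
$$
(V_{2^k}+\psi^*)/2^k\ge c'/R(2^k)
$$
has probability at least $3/4$. Its intersection with $\{\Sigma\le\Sigma_0\}$ has probability at least $1/4$. Hence
$$
\Sigma_0\ge\mathbb E\big[\Sigma\,\mathbf 1\{\Sigma\le\Sigma_0\}\big]\ge\frac14\sum_{k\text{ large}}\big(c'/R(2^k)\big)^{1/\kappa},
$$
which proves (19). ∎

## 5 Example: a PI loop with a spare actuator

Let $p=1$, $n_d=0$ and $2\le n_b\le n_a$, where $n_a$ is the order of $A_\theta$, and let all coefficients be unknown. A PI controller drives one actuator, as in the numerical study of [1]. A second actuator, with unknown dynamics, is available only for probing. Thus
$$
B_\theta=[B_1\ \ B_2],\qquad M=1-x,\qquad L=[\ell_0+\ell_1x\ \ \ 0]^\top .
$$
Suppose that Assumptions 1–3 hold. Suppose also that, throughout $\Theta$, the polynomials $B_1/x$ and $B_2/x$ are coprime and $b_{n_b}\ne0$.

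Stability forces $\ell_0+\ell_1\ne0$. The equation $\Delta_vF=0$ then says that $\Delta_vB_1(1)=0$ and $\Delta_vA=-(\ell_0+\ell_1x)\Delta_vB_1/M$, and it leaves $\Delta_vB_2$ free. So $\dim\mathcal S=2n_b-1$. A direct computation gives
$$
\Delta_vB\,\Pi_\theta=\Big[\,0\quad \frac{B_1\,\Delta_vB_2-B_2\,\Delta_vB_1}{B_1}\,\Big].
$$
The numerator is $x^2$ times a polynomial of degree at most $2n_b-2$. By Proposition 1(c), the map from $v\in\mathcal S$ to this polynomial is injective, and by counting dimensions it is onto. The largest order of vanishing at $x=1$ is therefore
$$
\kappa(\theta)=2n_b-2
$$
for every $\theta\in\Theta$, and Assumption 4 holds. The orders of the two test systems in [1], without extra delay, give $\kappa=4$ and $\kappa=2$.

The table shows that the spare actuator, the integrator and the recursion are all needed. Each row presumes Assumptions 1–3 for the loop in question.

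| Setting | Best worst-case error on budget $\eta$ | Source |
|---|---|---|
| No spare actuator, $B_1\ne0$ on the unit circle | $\ge c/(1+\eta)$ for all $N$ | Theorem 1(c) |
| Integrator replaced by a stable pole | $\ge ce^{-K\eta}$ for all $N$ | Theorem 1(b) |
| Probing chosen in advance | $\ge c/(1+\eta)$ for all $N$ | Theorem 1(d) |
| Spare actuator, PI control, recursive design | order $1/(N\eta^{2n_b-2})$ for $\eta\le1$ and large $N$ | Corollary 1 |

## 6 Conclusion

For the Gaussian ARMAX loops considered here, a single index determines the relation between accuracy and total output perturbation. When it is infinite, as it is for every single-input loop that requires probing, a bounded budget gives bounded accuracy. When it is finite, an arbitrarily small budget gives the parametric rate. The index is then the exact exponent in the dependence on the budget and, if positive, the critical logarithmic exponent for unending experiments.

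The results use an exact model structure, and they charge only the output: the input perturbation is bounded but does not vanish. The constants have not been optimized and may be large. Sharp constants, and multivariable controllers with integral action in only some channels, remain open.

## Appendix A: Proof of Lemma 3

Let $\Phi_\theta=W_\theta\Lambda W_\theta^*$ on the unit circle. Its Fourier coefficients $\Phi_{\theta,l}$ are the autocovariances of the stationary version of $W_\theta e$. In this appendix, $\|\cdot\|$ also denotes the $L^2$ norm on the circle. For $\theta,\theta'\in\Theta$, put
$$
E=\Phi_\theta-\Phi_{\theta'},\qquad \chi=|\det F_\theta\det F_{\theta'}|^2,\qquad v=\theta'-\theta .
$$

The matrix $\chi E$ is a trigonometric polynomial of degree at most some fixed $n_1$. Its inner product with $E$ therefore involves only the Fourier coefficients $E_l$ with $|l|\le n_1$. Since $c\le\chi\le K$,
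$$
c\|E\|^2\le\langle\chi E,E\rangle\le K\|E\|\max_{|l|\le n_1}|E_l| .
$$

Next let $G=W_{\theta'}^{-1}W_\theta$. Both $G$ and $G^{-1}$ are causal and stable, $G(0)=I$, and
$$
W_{\theta'}^{-1}\,E\,(W_\theta^*)^{-1}=G\Lambda-\Lambda(G^{-1})^* .
$$
The terms with positive powers of $x$ on the right sum to $(G-I)\Lambda$. Hence $\|G-I\|\le K\|E\|$, and so $\|W_{\theta'}-W_\theta\|\le K\|E\|$.

We also have $F_{\theta'}(W_{\theta'}-W_\theta)=\Delta_vC-(\Delta_vF)W_\theta$. By Assumption 3, the right side is an injective linear function of the pair $(\Delta_vF,\Delta_vC)$, which ranges over a fixed finite-dimensional space. This function depends continuously on $\theta$. Compactness and the bounds above give
$$
|\Delta_vF|+|\Delta_vC|\le K\max_{|l|\le n_1}|\Phi_{\theta,l}-\Phi_{\theta',l}| . \tag{21}
$$

On the unprobed interval, $z$ is the stationary Gaussian process plus an exponentially decaying transient, caused by the initial conditions and by earlier probing. The $\ell_2$ norm of this transient has fourth moment at most $K$. The stationary autocovariances are uniformly summable. By the formula for Gaussian fourth moments, the sample autocovariances $\hat\Phi_l$ therefore satisfy $\mathbb E|\hat\Phi_l-\Phi_{\theta,l}|^2\le K/T$ for $|l|\le n_1$.

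Let $\bar\theta$ minimize $\max_{|l|\le n_1}|\Phi_{\theta',l}-\hat\Phi_l|$ over $\theta'\in\Theta$. Then
$$
\max_{|l|\le n_1}|\Phi_{\bar\theta,l}-\Phi_{\theta,l}|\le2\max_{|l|\le n_1}|\hat\Phi_l-\Phi_{\theta,l}|,
$$
and (21) completes the proof. ∎

## Appendix B: Algorithmic summary

Given $N$ and $s$:

1. Leave the first $\lfloor N/2\rfloor$ samples unprobed, and compute $\bar\theta$ as in Appendix A.
2. For each zero $x_i$ of $M$ on the unit circle, choose any $\vartheta_J\in\Theta$. For $j=J,\dots,1$:
   - at each $x\in\Omega_{ij}$, apply bursts of length $T_j$ with the columns of $a_j\Pi_{\vartheta_j}(x)$ as vectors;
   - compute their readings from $z=\tilde y/M$, and form $X_{ij}$ by (10);
   - compute $\vartheta_{j-1}$ by (11).
3. Set $d_t=0$ for the remaining samples, and return the minimizer $\hat\theta$ of (12).
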